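\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lema}[teor]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[teor]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\limess}{ess\,lim\,inf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\oB}{\overline{B}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\tg}{\widetilde{\gamma}}
\newcommand{\ve}{\varepsilon}

\title{A short proof of existence, uniqueness and regularity for an\\
integro-differential HJB equation with gradient constraint on a ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of Moreno-Franco's theorem on a
Hamilton-Jacobi-Bellman (HJB) equation with gradient constraint on a ball. The
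operator has constant coefficients and a finite L\'evy measure, and its integral
part is defined through an extension operator. A single estimate, made at a
maximum point of the gradient, solves the penalized problem and bounds its
solutions in $W^{2,p}$ up to the boundary. Existence and uniqueness hold if the
discount is large or if the extension is supported close to the ball. The
solution is non-negative in the second case, and also in the first if the running
cost is positive. An example shows that a large discount and a non-negative
running cost alone do not imply non-negativity.
\end{abstract}

\section{Introduction and main results}

Let $B=B_R(0)\subset\R^d$, with $R>0$ and $d\geq2$. This paper concerns the HJB
equation
\begin{equation}\label{hjb}
\begin{cases}
\max\{qu-\Gamma u-h,\ |Du|^2-1\}=0,&\text{a.e. in }B,\\
u=0,&\text{on }\partial B,
\end{cases}
\end{equation}
studied by Moreno-Franco \cite{MF}. Its data are the following.
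\begin{enumerate}[(i)]
\item A discount $q>0$ and a running cost $h:\oB\to\R$.
\item A matrix $\sigma$, a vector $\gamma$ and a measure $\nu$ on
$\R^*=\R^d\setminus\{0\}$, which define
\[
\Gamma u(x)=\tfrac12\tr(\sigma D^2u(x))+\langle Du(x),\gamma\rangle
+\int_{\R^*}\bigl(Eu(x+z)-u(x)-\langle Du(x),z\rangle\bigr)\,\nu(\der z).
\]
\item A linear extension operator $E$, bounded from $X(\oB)$ to $X(\R^d)$ for
$X=C^0$, $C^1$ and $C^{1,\alpha}$, where $\alpha\in(0,1)$ is fixed. For some
constants $A,b>0$ it satisfies
\begin{equation}\label{ext}
Ew=w\ \text{on }\oB,\qquad Ew=0\ \text{outside }B_{R+b/2}(0),\qquad
\sup_{\R^d}|Ew|\leq A\sup_{\oB}|w|.
\end{equation}
The operator used in \cite{MF} is of this kind, with $A<4$. Multiplying $Ew$ by a
smooth cutoff makes $b$ as small as one likes without increasing $A$.
\end{enumerate}

Equations of this type come from singular stochastic control; see, e.g.,
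\cite{SS}. For differential operators they were introduced by Evans \cite{Ev},
whose results were sharpened and extended in \cite{Wi,IK,Hy,HM}. After \cite{MF},
Kelbert and Moreno-Franco \cite{KM} treated variable coefficients and jumps of
finite variation on convex domains, with zero exterior data in place of $E$. The
usual approach, due to Evans, is penalization. Here it leads to the non-linear
integro-differential Dirichlet (NIDD) problem
\begin{equation}\label{nidd}
\begin{cases}
qu^\ve-\Gamma u^\ve+\psi_\ve(|Du^\ve|^2)=h,&\text{in }B,\\
u^\ve=0,&\text{on }\partial B,
\end{cases}
\end{equation}
where $\ve\in(0,1)$ and $\psi_\ve(r)=\psi((r-1)/\ve)$. The function $\psi$ is
smooth and non-decreasing, with $\psi(r)=0$ for $r\leq0$ and $\psi(r)=r-1$ for
$r\geq2$.

\medskip
\noindent\textbf{Hypotheses}
{\it
\begin{enumerate}
\item[(H1)] $h\in C^2(\oB)$ and $h\geq0$.
\item[(H2)] $\nu_0:=\nu(\R^*)<\infty$, $\int_{\R^*}|z|\,\nu(\der z)<\infty$, and
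$\nu$ has a density $\kappa$.
\item[(H3)] $\sigma$ is symmetric, and there is $\theta>0$ with
$\langle\sigma\zeta,\zeta\rangle\geq\theta|\zeta|^2$ for all $\zeta\in\R^d$.
\end{enumerate}
In addition, at least one of the following holds.
\begin{enumerate}
\item[(H4)] $q$ is large enough, depending on the other data.
\item[(H4$'$)] $q>0$ is arbitrary and $b$ is small enough, depending on $A$ and
on the data other than $E$.
\end{enumerate}}

\noindent The two thresholds are fixed in \eqref{K} and in the proof of Lemma
\ref{lower}. They do not depend on $\ve$ or on the exponent $p$ below.

\begin{teor}\label{main}
Assume (H1)--(H3) and either (H4) or (H4$'$), and let $d<p<\infty$. Then
\eqref{hjb} has exactly one solution $u$ in
$C^{0,1}(\oB)\cap W^{2,p}_{\rm loc}(B)$, and $u\in W^{2,p}(B)$. This solution is
non-negative under (H4$'$), and also under (H4) if $h>0$ on $\oB$.
\end{teor}

\begin{teor}\label{mainpen}
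Assume (H1)--(H3) and either (H4) or (H4$'$), and let $\ve\in(0,1)$. Then
\eqref{nidd} has exactly one solution $u^\ve$ in $C^{3,\alpha}(\oB)$. It is
non-negative in the same two cases.
\end{teor}

These results contain Theorems 1.1 and 1.2 of \cite{MF} in the setting of that
paper, where $q$ is taken large enough (in its hypothesis (H4)) \emph{and} $b$ is
taken small enough (in its Section 2 and in the proof of its Lemma 3.13). The
function $h$ is called positive in the description of the equation there, and
non-negative in the list of hypotheses. We do not need the H\"older continuity of
$\kappa$ assumed there, nor the accompanying explicit lower bound on $q$.

The smallness of $b$ does not appear in the numbered hypotheses of \cite{MF}. We
display it because, once $h$ may vanish, the assertion $u\geq0$ is false without
it.

\begin{prop}\label{example}
For every $R$, $\gamma$, $E$ as above and every $\sigma$ satisfying (H3), there
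are smooth $h$ and $\kappa$ satisfying (H1) and (H2) such that, for all large
$q$, the solution of \eqref{hjb} takes negative values.
\end{prop}

The closest earlier proofs are those of \cite{MF} and \cite{KM}. Like
\cite{Hy,HM}, they need two separate estimates. The first bounds the gradient, by
Bernstein's method applied to a function such as $|Du^\ve|^2-\lambda u^\ve$. The
second bounds the penalty locally, by differentiating twice a function such as
$\xi\psi_\ve(|Du^\ve|^2)$, with $\xi$ a cutoff. See \cite[Lemmas 3.16--3.19]{MF},
\cite[Lemmas 2.8 and 3.3]{KM} and \cite[Lemmas 3.4 and 3.5]{Hy}. In \cite{MF} the
existence of $u^\ve$ is a further step, which uses quasilinear theory, a
stochastic control representation and a contraction.

Our proof rests on the remark that \emph{the penalty is largest where $|Du^\ve|$
is largest}. If such a point is interior, the derivative of the penalty vanishes
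there and drops out of the calculation. If it is on the boundary, comparison with
an affine function bounds the penalty directly. The resulting estimate (Lemma
\ref{key}) is linear in the $C^1$ norm of the solution and does not depend on the
penalty function. Interpolation therefore gives the gradient bound and the global
$W^{2,p}$ bound together, and the same bound proves that $u^\ve$ exists. We use no
localization, no convexity of $\psi$ and no probability, and all the elliptic
theory we quote is linear. We do not treat the more general operators of
\cite{Hy,HM,KM}.

Several ingredients are borrowed. Estimating a penalty at its extremum is standard
for obstacle problems \cite[Ch.~1]{Fr}, and affine barriers on convex domains are
classical. Safdari \cite{Sa} combines a maximum principle for the gradient with
boundary barriers, for gradient constrained equations that do not depend on $x$.
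Schaefer's theorem is applied to the penalized problem in \cite{KM}. The passage
to the limit and the scaling device in the uniqueness proof follow
\cite{Ev,Hy,MF}.

It is convenient to put $q'=q+\nu_0$, $\tg=\gamma-\int_{\R^*}z\,\nu(\der z)$ and
\[
Lw=\tfrac12\tr(\sigma D^2w)+\langle Dw,\tg\rangle,\qquad
Jw(x)=\int_{\R^*}Ew(x+z)\,\nu(\der z),
\]
so that $q-\Gamma=q'-L-J$. Neither $L$ nor $J$ depends on $q$, and $L$ does not
depend on $E$. We write $|\cdot|$ for the Euclidean norm of vectors and matrices,
$\|\cdot\|$ for the supremum norm on $\oB$, and $w^-=\max\{-w,0\}$. All other
norms are also taken on the ball.

Section \ref{s2} collects the properties of $J$ and the classical results that we
quote. Section \ref{s3} contains the main estimate and the proof of Theorem
\ref{mainpen}. Theorem \ref{main} is proved in Section \ref{s4}. Proposition
\ref{example}, on which the theorems do not depend, is proved in the appendix.

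\section{Properties of the integral operator and classical results}\label{s2}

The operator $J$ need not preserve sign, because $E$ need not. The defect is
measured by
\[
\mu:=A\sup_{x\in\oB}\nu\bigl(\{z:R<|x+z|<R+b/2\}\bigr).
\]

\begin{lema}\label{J}
The operator $J$ is bounded on each of $C^0(\oB)$, $C^1(\oB)$ and
$C^{1,\alpha}(\oB)$, and
\begin{equation}\label{Jbounds}
\|Jw\|\leq(\nu_0+\mu)\|w\|,\qquad Jw\geq-\nu_0\|w^-\|-\mu\|w\|.
\end{equation}
Moreover, $\mu\to0$ as $b\to0$ with $A$ fixed.
\end{lema}

\begin{proof}
The function $Jw$ is an integral of translates of $Ew$ against a finite measure,
which gives the boundedness. For \eqref{Jbounds}, split the integral according to
whether $x+z\in\oB$ and use \eqref{ext}. The last claim holds because $\kappa$ is
integrable and the volume of the shell tends to zero.
\end{proof}

Under either (H4) or (H4$'$) we may therefore assume from now on that
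\begin{equation}\label{K}
\mu<q,\qquad\text{and we set}\qquad K:=\frac{\|h\|}{q-\mu}.
\end{equation}
Note that $K\to0$ as $q\to\infty$, and that $\mu K\to0$ as $b\to0$.

We shall use the following facts, in which $d<p<\infty$ and $\lambda\geq0$.
\begin{enumerate}
\item[(F1)] For $f\in L^p(B)$ there is a unique $w=:G_\lambda f\in W^{2,p}(B)$
with $(\lambda-L)w=f$ and $w=0$ on $\partial B$, and
$\|w\|_{W^{2,p}}\leq C\|f\|_{L^p}$. If $f\in C^{k,\alpha}(\oB)$ with
$k\in\{0,1\}$, then $w\in C^{k+2,\alpha}(\oB)$
\cite[Thms.~6.14, 6.19, 9.15 and Lemma 9.17]{GT}.
\item[(F2)] If $f\in C^{0,\alpha}(\oB)$, $f\geq0$ and $f\not\equiv0$, then
$G_\lambda f\geq c(R-|x|)$ for some $c>0$. This is the strong maximum principle
together with Hopf's lemma \cite[Lemma 3.4 and Thm.~3.5]{GT}.
\item[(F3)] $W^{2,p}(B)$ embeds in $C^{1,1-d/p}(\oB)$, and hence compactly in
$C^1(\oB)$ \cite[Thm.~7.26]{GT}. By Ehrling's lemma,
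$\|w\|_{C^1}\leq s\|w\|_{W^{2,p}}+C_s\|w\|$ for every $s>0$.
\item[(F4)] (Schaefer.) A continuous compact map $T$ of a Banach space into
itself has a fixed point if the solutions of $u=tTu$, $0\leq t\leq1$, form a
bounded set \cite[Thm.~11.3]{GT}.
\item[(F5)] (Bony.) If $w\in W^{2,p}_{\rm loc}(B)$ has a local maximum at
$x^*\in B$, then $\limess_{x\to x^*}\tr(\sigma D^2w(x))\leq0$ \cite{Bo,Li}.
\end{enumerate}

\section{Non-linear Dirichlet problems}\label{s3}

\subsection{The problem with an elliptic differential operator}

The next lemma is the main step.

\begin{lema}\label{key}
Let $\beta\in C^1(\R)$ be non-decreasing and vanish on $(-\infty,1]$. Let
$f\in C^1(\oB)$ and $u\in C^3(B)\cap C^1(\oB)$ satisfy
\begin{equation}\label{local}
-Lu+\beta(|Du|^2)=f\quad\text{in }B,
\end{equation}
with $u=0$ on $\partial B$ and $u\geq|x|-R$ in $B$. Then
\[
\|\beta(|Du|^2)\|\leq C\bigl(\|f\|_{C^1}+\|Du\|\bigr),
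\]
where $C$ depends only on $\sigma$ and $\tg$.
\end{lema}

\begin{proof}
Let $|Du|$ attain its maximum $M$ at $x^*\in\oB$. Since $\beta$ is monotone, it
suffices to bound $\beta(M^2)$, and we may assume that $M>1$.

Suppose that $x^*\in B$, and put $g=|Du|^2$. At $x^*$ we have $Dg=0$ and
$Lg\leq0$. Differentiating \eqref{local} gives $D(Lu)=\beta'(g)Dg-Df=-Df$ at this
point, so that
\[
0\geq Lg=\sum_k\langle\sigma D\partial_ku,D\partial_ku\rangle
+2\langle Du,D(Lu)\rangle\geq\theta|D^2u|^2-2M\|Df\|.
\]
Thus $|D^2u(x^*)|\leq\theta^{-1/2}(M+\|Df\|)$, and $\beta(M^2)=f(x^*)+Lu(x^*)$
obeys the required bound.

Suppose that $x^*\in\partial B$, and put $e=x^*/R$. As $u$ vanishes on
$\partial B$, we have $Du(x^*)=\pm Me$. The plus sign is excluded, because $M>1$
and $u(x^*-se)\geq-s$ for small $s>0$. For $0<m<M$, the function
\[
u(x)-m\bigl(R-\langle x,e\rangle\bigr)
\]
is non-positive on $\partial B$ and equals $(M-m)s+o(s)$ at $x^*-se$. It
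therefore attains its maximum at some $y\in B$, where $Du(y)=-me$ and
$D^2u(y)\leq0$. By \eqref{local},
\[
\beta(m^2)=f(y)+Lu(y)\leq\|f\|+|\tg|M.
\]
Now let $m\uparrow M$.
\end{proof}

\subsection{The problem with an elliptic integro-differential operator}

For $t\in[0,1]$ and $\ve\in(0,1)$, consider
\begin{equation}\label{Pt}
\begin{cases}
(q'-L)u+t\psi_\ve(|Du|^2)=t(h+Ju),&\text{in }B,\\
u=0,&\text{on }\partial B,
\end{cases}
\end{equation}
which is \eqref{nidd} when $t=1$. In the next three lemmas, solutions are taken in
$C^3(\oB)$.

\begin{lema}\label{sup}
If $u_1,u_2$ solve \eqref{Pt} with $h_1,h_2$ in place of $h$, then
$(q-\mu)\|u_1-u_2\|\leq\|h_1-h_2\|$. In particular, \eqref{Pt} has at most one
solution $u$, and $\|u\|\leq K$.
\end{lema}

\begin{proof}
Put $w=u_1-u_2$. By symmetry we may assume that $\|w\|=w(x^*)$ with $x^*\in B$.
At $x^*$ the two penalty terms agree and $Lw\leq0$. Hence
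$q'\|w\|\leq\|h_1-h_2\|+(\nu_0+\mu)\|w\|$, by \eqref{Jbounds}. For the last
claim, take $u_2=h_2=0$.
\end{proof}

\begin{lema}\label{lower}
Every solution of \eqref{Pt} satisfies $u\geq|x|-R$. Moreover, $u\geq0$ under
(H4$'$), and also under (H4) if $h>0$ on $\oB$.
\end{lema}

\begin{proof}
Let $v\in C^2(\oB)$ vanish on $\partial B$ and satisfy $|Dv|\leq1$, so that
$tv\geq|x|-R$. Suppose that $N:=\max(tv-u)>0$. At a maximum point we have
$L(tv-u)\leq0$, and the penalty vanishes because $|Du|=t|Dv|\leq1$. At this
point, then,
\begin{equation}\label{N}
q'N\leq t\bigl[(q'-L)v-h-Ju\bigr].
\end{equation}
In each case we choose $v$ so that \eqref{N} is impossible, which proves
$u\geq tv$.

Under (H4), we have $\|Ju\|\leq\delta:=(\nu_0+\mu)K$, and $\delta\to0$ as
$q\to\infty$. Take $v=-\delta\,G_01\leq0$, with $q$ so large that $|Dv|\leq1$.
Then $(q'-L)v\leq-\delta$, so the bracket in \eqref{N} is non-positive. If $h>0$
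on $\oB$, the same is true for $v=0$ once $\delta\leq\min h$.

Under (H4$'$), we may assume that $h\not\equiv0$, since otherwise $u=0$ by Lemma
\ref{sup}. The function $G_{q'}1$ is Lipschitz and vanishes on $\partial B$, so
(F2) gives $c_1>0$ with $G_{q'}h\geq c_1G_{q'}1$. Take
$v=c_2\,G_{q'}(h-c_1)\geq0$, with $c_2\in(0,1]$ so small that $|Dv|\leq1$. These
constants do not depend on $E$, and we take $b$ so small that $\mu K\leq c_1c_2$.
Since $v\geq0$, we have $\|u^-\|\leq N$. By \eqref{Jbounds}, the bracket in
\eqref{N} is at most $-c_1c_2+\nu_0N+\mu K\leq\nu_0N$, which contradicts
$q'>\nu_0$.
\end{proof}

\begin{lema}\label{apriori}
For $d<p<\infty$ there is a constant $C$, independent of $t$ and $\ve$, such that
every solution of \eqref{Pt} satisfies
\[
\|u\|_{W^{2,p}}+\|t\psi_\ve(|Du|^2)\|\leq C.
\]
\end{lema}

\begin{proof}
By Lemma \ref{lower}, we may apply Lemma \ref{key} with $\beta=t\psi_\ve$ and
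$f=t(h+Ju)-q'u$. As $J$ is bounded on $C^1(\oB)$, this gives
\begin{equation}\label{linear}
\|t\psi_\ve(|Du|^2)\|\leq C(1+\|u\|_{C^1}).
\end{equation}
By \eqref{Pt}, a bound of the same form holds for $\|(q'-L)u\|$. Then (F1), (F3)
and Lemma \ref{sup} yield
\[
\|u\|_{W^{2,p}}\leq C(1+\|u\|_{C^1})\leq\tfrac12\|u\|_{W^{2,p}}+C'(1+K).
\]
This bounds $\|u\|_{W^{2,p}}$, and with it the right-hand side of \eqref{linear}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainpen}]
By (F1) and (F3), the map
\[
Tw=G_{q'}\bigl(h+Jw-\psi_\ve(|Dw|^2)\bigr)
\]
is continuous and compact on $C^1(\oB)$. Let $u=tTu$ with $t\in[0,1]$. Then
$u\in W^{2,p}(B)$ for all $p<\infty$, so $u\in C^{1,\alpha}(\oB)$. Lemma \ref{J}
and two applications of (F1) give first $u\in C^{2,\alpha}(\oB)$ and then
$u\in C^{3,\alpha}(\oB)$. Thus $u$ solves \eqref{Pt}, and Lemma \ref{apriori}
bounds it in $C^1(\oB)$. By (F4), $T$ has a fixed point, which is a solution of
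\eqref{nidd} in $C^{3,\alpha}(\oB)$. Uniqueness and the statement on its sign
follow from Lemmas \ref{sup} and \ref{lower}.
\end{proof}

\section{Existence, uniqueness and regularity for the HJB equation}\label{s4}

We first record the counterpart of Lemma \ref{sup} for \eqref{hjb}.

\begin{lema}\label{stab}
Let $d<p<\infty$, and let $u_1,u_2\in C^0(\oB)\cap W^{2,p}_{\rm loc}(B)$ solve
\eqref{hjb} with arbitrary $h_1,h_2\in C^0(\oB)$ in place of $h$. Then
$(q-\mu)\|u_1-u_2\|\leq\|h_1-h_2\|$.
\end{lema}

\begin{proof}
The functions $f_i=h_i+Ju_i$ are continuous, and $u_i\in C^1(B)$. Fix
$\tau\in(0,1)$ and suppose that $w=\tau u_1-u_2$ has a positive maximum,
necessarily at some $x^*\in B$. Then $|Du_2(x^*)|=\tau|Du_1(x^*)|<1$, so
$(q'-L)u_2=f_2$ a.e. near $x^*$. Since $(q'-L)u_1\leq f_1$ a.e., we obtain
\[
\tfrac12\tr(\sigma D^2w)\geq q'w-\langle Dw,\tg\rangle-\|\tau f_1-f_2\|
\quad\text{a.e. near }x^*.
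\]
By (F5), $q'\max w\leq\|\tau f_1-f_2\|$, and this also holds if $\max w=0$. Let
$\tau\uparrow1$, exchange $u_1$ and $u_2$, and use \eqref{Jbounds} to get
\[
q'\|u_1-u_2\|\leq\|f_1-f_2\|\leq\|h_1-h_2\|+(\nu_0+\mu)\|u_1-u_2\|.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}[Existence and regularity]
By Lemma \ref{apriori} and (F3), along some sequence $\ve\to0$ the functions
$u^\ve$ converge in $C^1(\oB)$ and weakly in $W^{2,p}(B)$. Their limit $u$
vanishes on $\partial B$, and it is non-negative whenever the $u^\ve$ are. The
bound $\psi_\ve(|Du^\ve|^2)\leq C$ implies $|Du^\ve|^2\leq1+(C+2)\ve$, so
$|Du|\leq1$. Moreover,
\[
\psi_\ve(|Du^\ve|^2)=h-(q'-L-J)u^\ve\ \rightharpoonup\ h-qu+\Gamma u
\quad\text{weakly in }L^p(B).
\]
The functions on the left are non-negative and uniformly bounded, and they tend
to zero pointwise on $\{|Du|<1\}$. Hence the limit is non-negative a.e. and
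vanishes a.e. on that set. This is \eqref{hjb}.
\end{proof}

\begin{proof}[Uniqueness]
Apply Lemma \ref{stab} with $h_1=h_2=h$, and recall that $\mu<q$.
\end{proof}

\renewcommand\thesection{A}
\setcounter{equation}{0}
\setcounter{teor}{0}
\section*{Appendix. A solution that takes negative values}

\begin{proof}[Proof of Proposition \ref{example}]
Choose a smooth $h\geq0$ that vanishes on $B_{R/2}(0)$ and equals $R^2-|x|^2$
near $\partial B$. On $\partial B$, the function $Eh\in C^1(\R^d)$ vanishes and
has radial derivative $-2R$. It is therefore negative on some open ball $U$
outside $\oB$. Let $\kappa\in C_c^\infty(U)$ be non-negative and not identically
zero. Then $Jh(0)<0$, so there is a non-negative
$\phi\in C_c^\infty(B_{R/2}(0))$ with $\int\phi\,Jh\,\der x<0$.

Let $q$ be large, and let $u$ be the solution given by Theorem \ref{main}. Once
$q'\geq\|Dh\|$, the function $h/q'$ solves \eqref{hjb} with $h-(Lh+Jh)/q'$ in
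place of $h$. Lemma \ref{stab} thus gives
\[
\|u-h/q'\|=O(q^{-2})\quad\text{as }q\to\infty.
\]
Multiply the inequality $q'u\leq Lu+Ju+h$ by $\phi$ and integrate by parts,
writing $L^*$ for the formal adjoint of $L$. Since $h=0$ on $B_{R/2}(0)$,
\[
q'\int\phi\,u\,\der x\leq\int u\,L^*\phi\,\der x+\int\phi\,Ju\,\der x
=\frac1{q'}\int\phi\,Jh\,\der x+O(q^{-2}).
\]
The right-hand side is negative for all large $q$.
\end{proof}

\begin{rem}
Fix such a $q$. By Lemma \ref{stab}, any solution with running cost $h+s$ also
takes negative values if $s>0$ is small. So even for positive running costs, the
threshold for $q$ that ensures $u\geq0$ has to depend on $h$. The proof of
non-negativity in \cite[Prop.~3.10]{MF} relies on a control representation with
no exit cost, whereas $Eu^\ve$ can be negative at the points where the process
leaves $B$ by a jump. Lemma \ref{lower} accounts for this contribution.
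\end{rem}

\end{document}
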